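# Approximate Painlevé–Kuratowski Stability of Convex Set Optimization Problems Under Additive Ordering Sets: The Sharp Exponent for Exceptional Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the stability of convex set optimization survives when the ordering cone is replaced by a closed set $S\subseteq\mathbb R^m$, $m\ge2$, with $S+S\subseteq S$ and $0\notin\operatorname{int}S$, whose recession cone $S^\infty$ contains the unit ball about the tolerance direction $u$. We consider continuous, compact-valued, $S^\infty$-convex objectives on compact convex sets, with range of diameter at most $M\varepsilon$, where $\varepsilon$ is the tolerance and $M\ge\|u\|$. First, the weak minimal approximate solution sets of all these problems are Painlevé–Kuratowski stable and connected up to a relative error $\eta\in(0,1]$, outside one set of tolerances of logarithmic measure at most $2\pi(256M)^{m/2}\ln(4m/\eta)$. Second, for $m\ge3$, $M\ge264$ and $\eta<1/10$, we construct ordering sets for which that measure is at least $\frac15(M/528)^{m/2}\ln(1/\eta)$. For the same $m$ and $\eta$, a series test describes the lower bounds in $M$ that a single ordering set can achieve. Finally, every infinite-dimensional Banach space contains an ordering set for which, with $M$ and $\eta$ fixed, all tolerances are exceptional.

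2020 *Mathematics Subject Classification.* 49J53, 90C31, 52A27.

*Key words and phrases.* set optimization, additive ordering set, recession cone, approximate solution sets, Painlevé–Kuratowski convergence, connectedness.

## 1. Introduction

In set optimization, which goes back to Kuroiwa [15], feasible points are compared through a relation between their image sets. The relation is usually generated by a convex cone. Khushboo and Lalitha [13] allowed a general ordering set $S$ instead. Such a set can express that a trade-off is acceptable in large quantities but not in small ones. Its shape then depends on the scale at which it is observed.

Stability theory asks whether the solutions of a problem can be recovered from those of nearby problems. For ordering cones, Painlevé–Kuratowski convergence of solution sets was established in [9, 11], connectedness was studied in [8], and Han [10] recently treated approximate solutions by a gap function. Stability results for improvement sets appear in [17, 19].

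The work closest to ours is that of Peng, Shao, Zeng and Xiao [18]. They consider closed sets $S$ with $S+S\subseteq S$ and with a solid recession cone $S^\infty$. For the weak minimal approximate solution sets $W(\varepsilon,K)$ they prove upper convergence in this generality. The lower convergence
$$W(\varepsilon,K)\subseteq\operatorname{Li}W(\varepsilon_n,K_n)\tag{1.1}$$
is proved in [18, Theorem 4.9] for strictly natural quasi $S^\infty$-convex objectives, but only when $S$ is a convex cone. On the evidence of an example, the authors suggest that the cone assumption is unnecessary. They also propose the study of connectedness under general ordering sets.

As a general statement the suggestion is false (Example 4.9). Our main aim is to measure the failure. We ask at how many orders of magnitude of $\varepsilon$ a given ordering set can make (1.1), or connectedness, fail by more than $\eta\operatorname{diam}K$. The problems considered are $S^\infty$-convex and satisfy $\operatorname{diam}F(K)\le M\varepsilon$, and they may depend on $\varepsilon$. The tolerance direction $u$ is normalized as in (2.1) below, with $\|u\|\le M$.

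For $m\ge3$ criteria, $M\ge264$ and $0<\eta<1/10$, we prove that the largest possible measure of these tolerances, with respect to $d\varepsilon/\varepsilon$, lies between
$$\frac15\Big(\frac{M}{528}\Big)^{m/2}\ln\frac1\eta\qquad\text{and}\qquad 2\pi\,(256M)^{m/2}\ln\frac{4m}{\eta}.\tag{1.2}$$
The upper bound (Theorem 4.1) covers set-valued objectives in any finite number of variables. The lower bound (Theorem 4.5) needs only single-valued, analytic, strictly $S^\infty$-convex objectives on a triangle. Theorem 4.7 shows that the exponent $m/2$ remains optimal when the constants may depend on $S$. Theorem 4.8 shows that no finite bound holds in any infinite-dimensional Banach space. By Example 4.9, none holds for the quasi convex class of [18] either. We know of no earlier bound of this kind, in either direction.

Several ingredients come from elsewhere. Counting bad scales by a monotone quantity is the principle of quantitative differentiation [2, 4]. Rounding the coefficients of a conic combination is a standard device for semigroups and subadditive functions [1, 14]. Volumes and packings of spherical caps are classical tools of convex approximation [5]. Our scalarization follows [6, 7, 10, 12], and the connectedness argument for a cone follows the scheme of [8, 16].

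Section 2 contains the definitions and the scalarization. Section 3 shows that an additive set is close to a convex cone at most scales, and constructs additive sets with many bad scales. Section 4 proves the bounds on exceptional tolerances, and Section 5 concludes.

## 2. Preliminaries

Let $X$ be a finite-dimensional Euclidean space and $Y$ a real normed space, with closed unit balls $\mathbb B_X$ and $\mathbb B$. The space $\mathbb R^m$ always carries the Euclidean norm, and $\mathbb N_0=\{0,1,2,\dots\}$. The recession cone of a nonempty closed set $S\subseteq Y$ is the closed convex cone
$$S^\infty=\{y\in Y: S+ty\subseteq S\text{ for all }t\ge0\}.$$
We call $(S,u)$ an *admissible pair* if $S$ is nonempty and closed, $u\in Y$, and
$$S+S\subseteq S,\qquad 0\notin\operatorname{int}S,\qquad u+\mathbb B\subseteq S^\infty .\tag{2.1}$$
These are the assumptions of [18, Section 4]. The last one is the condition $u\in\operatorname{int}S^\infty$ together with a choice of unit for the tolerance. We put $T=S\cup S^\infty$. Then $0\in T$, $T+T\subseteq T$ and $T+S\subseteq S$.

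For $\varepsilon>0$ and nonempty $A,B\subseteq Y$, write
$$A\le_S^\varepsilon B\iff B\subseteq A+S+\varepsilon u,\qquad A<_S^\varepsilon B\iff B\subseteq A+\operatorname{int}S+\varepsilon u .$$
All objectives $F$ have nonempty compact values in $Y$, and $F(K)=\bigcup_{x\in K}F(x)$. As in [18], the minimal approximate solution set $E(\varepsilon,K)$ consists of those $x\in K$ such that, for every $y\in K$,
$$F(y)\le_S^\varepsilon F(x)\implies F(x)\le_S^\varepsilon F(y).$$
The weak minimal approximate solution set $W(\varepsilon,K)$ is defined in the same way with $<_S^\varepsilon$.

For sets $A_n\subseteq X$, we denote by $\operatorname{Li}A_n$ the set of limits of sequences with $x_n\in A_n$ for large $n$, and by $\operatorname{Ls}A_n$ the set of limits along subsequences. Painlevé–Kuratowski convergence to $A$ means $\operatorname{Ls}A_n\subseteq A\subseteq\operatorname{Li}A_n$.

**Definition 2.1.** Let $\Omega\subseteq X$, and let $K\subseteq X$ be convex. The mapping $F$ is

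(i) *H-$S^\infty$-continuous* on $\Omega$ if, for each $x_0\in\Omega$ and $\rho>0$, all $x\in\Omega$ near $x_0$ satisfy $F(x)\subseteq F(x_0)+\rho\mathbb B+S^\infty$ and $F(x_0)\subseteq F(x)+\rho\mathbb B+S^\infty$;

(ii) *$S^\infty$-convex* on $K$ if, for all $x,y\in K$ and $t\in[0,1]$,
$$(1-t)F(x)+tF(y)\subseteq F((1-t)x+ty)+S^\infty,$$
and *strictly* so if, in addition, $S^\infty$ can be replaced by its interior when $x\neq y$ and $0<t<1$;

(iii) *strictly natural quasi $S^\infty$-convex* on $K$ if, for distinct $x,y\in K$ and $0<t<1$, there is $t'\in[0,1]$ with
$$(1-t')F(x)+t'F(y)\subseteq F((1-t)x+ty)+\operatorname{int}S^\infty .$$

**Definition 2.2.** A *convex problem* is a pair $(F,K)$, where $K$ is nonempty, compact and convex, and $F$ is H-$S^\infty$-continuous and $S^\infty$-convex on $K$.

A *perturbation* of $(\varepsilon,K)$ consists of positive numbers $\varepsilon_n\to\varepsilon$ and nonempty compact sets $K_n$ converging to $K$ in the Painlevé–Kuratowski sense. We require that $K$ and all $K_n$ lie in a compact set $\Omega$ on which $F$ is defined and H-$S^\infty$-continuous.

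For $\eta>0$ we consider two properties of a problem at the tolerance $\varepsilon$.

- **(PK$_\eta$)** For every perturbation, $W(\varepsilon,K)\subseteq\operatorname{Li}W(\varepsilon_n,K_n)+\eta(\operatorname{diam}K)\mathbb B_X$.
- **(CN$_\eta$)** Any two points of $W(\varepsilon,K)$ are joined by a finite sequence in $W(\varepsilon,K)$ with steps of length at most $\eta\operatorname{diam}K$.

**Definition 2.3.** Let $(S,u)$ be admissible and $M,\eta>0$.

(i) The set $\operatorname{Ex}_S(M,\eta)$ of *exceptional tolerances* consists of those $\varepsilon>0$ for which some convex problem, in some space $X$, satisfies $\operatorname{diam}F(K)\le M\varepsilon$ and violates (PK$_\eta$) or (CN$_\eta$).

(ii) Its subset $\operatorname{Ex}^*_S(M,\eta)$ consists of those $\varepsilon$ for which this problem can be chosen as follows. The set $K$ is a triangle in $\mathbb R^2$, and $F$ is single-valued, real analytic and strictly $S^\infty$-convex. Both properties fail, and (PK$_\eta$) fails for a perturbation with convex $K_n\subseteq K$ and $\varepsilon_n\searrow\varepsilon$.

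Sets of tolerances are measured by the outer measure $\lambda$ associated with $d\varepsilon/\varepsilon$. Thus $\lambda([a,b])=\ln(b/a)$.

We use the Gerstewitz function [6, 7] in the form $\psi(z)=\sup\{t\in\mathbb R:z-tu\in S\}$. By (2.1),
$$\psi(z')\ge\psi(z)-\|z-z'\|,\qquad\psi(0)\le0 .$$
Also $\psi\ge0$ on $S$. Hence $\psi$ is finite and $1$-Lipschitz, with $S=\{\psi\ge0\}$ and $\operatorname{int}S=\{\psi>0\}$. Put
$$d(x,y)=\min_{a\in F(x)}\max_{b\in F(y)}\psi(a-b),\qquad \mu_K(x)=\sup_{y\in K}d(x,y).$$
For real $t$, the inequality $d(x,y)\ge t$ is equivalent to $F(x)\subseteq F(y)+S+tu$. The strict inequality is equivalent to the same inclusion with $\operatorname{int}S$.

The next lemma is a scalar version of arguments in [18, Lemma 3.2, Theorems 4.4 and 4.7].

**Lemma 2.4.** *Let $K$ be nonempty and compact, $F$ be H-$S^\infty$-continuous on $K$, and $\varepsilon>0$.*

(i) *If $x,x'\in K$, $t\in\mathbb R$ and $F(x)\subseteq F(x')+T+tu$, then $\mu_K(x')\le\mu_K(x)-t$.*

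(ii) *The functions $d$ and $\mu_K$ are continuous, and*
$$E(\varepsilon,K)=\{x\in K:\mu_K(x)<\varepsilon\}\ne\emptyset,\qquad W(\varepsilon,K)=\{x\in K:\mu_K(x)\le\varepsilon\}.$$

(iii) *Every perturbation satisfies $E(\varepsilon,K)\subseteq\operatorname{Li}E(\varepsilon_n,K_n)$ and $\operatorname{Ls}W(\varepsilon_n,K_n)\subseteq W(\varepsilon,K)$.*

*Proof.* (i) Since $T+S\subseteq S$, the hypothesis gives, for every $y$,
$$d(x,y)\ge d(x',y)+t,\qquad d(y,x')\ge d(y,x)+t.\tag{2.2}$$
The first inequality proves (i).

(ii) We have $\rho\mathbb B+S^\infty\subseteq T-\rho u$. So (2.2) shows that $d$ is jointly continuous, and hence $\mu_K$ is continuous.

Additivity of $S$ gives $d(x,z)\ge d(x,y)+d(y,z)$. Therefore $d(x,x)\le0$ and $d(x,y)+d(y,x)\le0$. In particular, $d(x,y)$ and $d(y,x)$ cannot both be at least $\varepsilon$. This yields the two formulas. Finally, take any $x\in K$ and choose $y\in K$ with $d(x,y)=\mu_K(x)$. Then $\mu_K(y)\le0$ by (i), so $y\in E(\varepsilon,K)$.

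(iii) In the compact set $\Omega$, the sets $K_n$ converge to $K$ in the Hausdorff metric. The function $d$ is uniformly continuous on $\Omega\times\Omega$, so $\mu_{K_n}\to\mu_K$ uniformly on $\Omega$. Both inclusions now follow from (ii). □

## 3. Some properties of additive ordering sets at different scales

We first bound how often an increasing family of convex cones can grow by a given amount. For closed convex cones $D\subseteq D'$ in $\mathbb R^m$, put
$$\beta(D',D)=\max_{z\in D'\cap\mathbb B}\operatorname{dist}(z,D),\qquad V(D)=\frac{\operatorname{vol}((D+\mathbb B)\cap4\mathbb B)}{\operatorname{vol}(4\mathbb B)}\in[0,1].$$

**Lemma 3.1.** *If $m\ge2$, then $\beta(D',D)^{m/2}\le2\pi\,4^m\,(V(D')-V(D))$.*

*Proof.* We may assume $\beta=\beta(D',D)\in(0,1]$. Choose a unit vector $p\in D'$ at distance $\beta$ from $D$. Let $q$ be its projection onto $D$, and let $\nu=(p-q)/\beta$. Then $\|\nu\|=1$, $\langle\nu,\cdot\rangle\le0$ on $D$, and $\langle\nu,p\rangle=\beta$. Write $\nu=\beta p+\sqrt{1-\beta^2}\,v$ with a unit vector $v\perp p$, and consider
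$$G=\{\alpha p+w:\ 2<\alpha<3,\ w\perp p,\ \|w\|\le1,\ \langle w,v\rangle\ge1-\beta\}.$$
This set lies in $(D'+\mathbb B)\cap4\mathbb B$. It misses $D+\mathbb B$, because $\langle\nu,\cdot\rangle>2\beta+(1-\beta)^2>1$ on $G$.

The admissible vectors $w$ form a cap in $p^\perp$. This cap contains a cone of height $\beta$ over an $(m-2)$-dimensional ball of radius $\sqrt\beta$. Let $\omega_i$ be the volume of the unit ball of $\mathbb R^i$, with $\omega_0=1$. Then
$$\operatorname{vol}G\ge\frac{\omega_{m-2}}{m-1}\,\beta^{m/2}.$$
The result follows from $\operatorname{vol}(4\mathbb B)=4^m\cdot2\pi\omega_{m-2}/m$. □

**Proposition 3.2.** *Let $m\ge2$ and $0<\eta\le1$. Let $T\subseteq\mathbb R^m$ satisfy $0\in T$ and $T+T\subseteq T$. For $k\in\mathbb Z$, let $D_k$ be the closed convex cone generated by $T\cap2^k\mathbb B$, and put*
$$b_k=\frac1{\eta2^k}\sup\{\operatorname{dist}(z,T):z\in D_k,\ \|z\|\le\eta2^k\}.$$
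*Then*
$$\sum_{k\in\mathbb Z}b_k^{m/2}\le2\pi\,32^{m/2}\log_2\frac{4m}\eta .$$

*Proof.* Put $A=2\pi4^m$. The cones $D_k$ increase with $k$. For an integer $N\ge1$, apply Lemma 3.1 and telescope in each residue class modulo $N$. This gives
$$\sum_{k\in\mathbb Z}\beta(D_k,D_{k-N})^{m/2}\le NA.\tag{3.1}$$

Write $\beta_k=\beta(D_k,D_{k-1})$ and $\rho_k=\sup_{z\in D_k}\operatorname{dist}(z,T)$. By Carathéodory's theorem, the points
$$z=\sum_{i=1}^m\alpha_it_i,\qquad\alpha_i\ge0,\quad t_i\in T\cap2^k\mathbb B,$$
are dense in $D_k$. For such a point, let $w=\sum_i\lfloor\alpha_i\rfloor t_i\in T$ and $z'=z-w$. Then $z'\in D_k$ and $\|z'\|\le m2^k$. Since $w+T\subseteq T$, we have $\operatorname{dist}(z,T)\le\operatorname{dist}(z',T)$. Comparing $z'$ with $0$, and then with its projection onto $D_{k-1}$, we obtain
$$\rho_k\le m2^k,\qquad \rho_k\le m2^k\beta_k+\rho_{k-1}.$$
The first inequality shows that $\rho_k\to0$ as $k\to-\infty$. Iterating the second therefore gives
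$$\rho_k\le m\sum_{i\ge0}2^{k-i}\beta_{k-i}.$$

Take $N=\lceil\log_2(2m/\eta)\rceil$. Projection onto $D_{k-N}$ yields
$$b_k\le\beta(D_k,D_{k-N})+\frac{\rho_{k-N}}{\eta2^k}\le\beta(D_k,D_{k-N})+\sum_{i\ge0}2^{-i-1}\beta_{k-N-i}.$$
By (3.1) and the triangle inequality, the norm of $(b_k)$ in $\ell^{m/2}(\mathbb Z)$ is at most $(NA)^{2/m}+A^{2/m}\le2(NA)^{2/m}$. Since $N\le\log_2(4m/\eta)$, the assertion follows. □

We next construct ordering sets that acquire two new generators at each of many scales. Let $Y_0$ be a normed space, and give $Y=Y_0\times\mathbb R$ the norm $(\|h\|^2+t^2)^{1/2}$. We call $t$ the *height* of $(h,t)$, and put
$$C=\{(h,t):\|h\|\le t\},\qquad u=(0,2).$$

**Definition 3.3.** A *chain* in $Y_0$ is a family $(a_k,a_k',\nu_k,\delta_k)_{k\in I}$, with $\emptyset\ne I\subseteq\mathbb Z$, $a_k,a_k'\in Y_0$, $\nu_k\in Y_0^*$ and $\delta_k>0$, such that

(i) $\|a_k\|\le2$, $\|a_k'\|\le2$, $0<\|a_k-a_k'\|\le1$ and $\|\nu_k\|=1$;

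(ii) $r_k:=\nu_k(a_k)=\nu_k(a_k')\ge1+\delta_k$;

(iii) $\nu_k(a_i)\le r_k-\delta_k$ and $\nu_k(a_i')\le r_k-\delta_k$ whenever $i\in I$ and $i<k$.

Given also an integer $J\ge1$, put
$$R_k=(2J)^k\quad(k\in\mathbb Z),\qquad s_k=R_k(a_k,1),\quad s_k'=R_k(a_k',1)\quad(k\in I).$$
Let $\Gamma$ be the set of finite sums of the vectors $s_k,s_k'$, with repetitions and the empty sum allowed. The *ordering set of the chain with parameter $J$* is $S=\operatorname{cl}(\Gamma+C)$.

Note that (i) and (ii) force $r_k\le2$ and $\delta_k\le1$.

**Lemma 3.4.** *Let $S$ be the ordering set of a chain.*

(i) *The pair $(S,u)$ is admissible, $C\subseteq S^\infty$, $0\in\partial S$, and $S$ lies in the pointed cone $\{(h,t):\|h\|\le2t\}$.*

(ii) *Let $k\in I$, $z\in\operatorname{span}\{s_k,s_k'\}$ and $\tau\in\mathbb R$. Suppose that $z+\tau u$ belongs to $\operatorname{int}S$ and has height less than $R_{k+1}$. Then $\tau>0$, and there are $i,i'\in\mathbb N_0$ with*
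$$\|z-is_k-i's_k'\|\le11\tau/\delta_k .$$

*Proof.* (i) The set $\Gamma+C$ is additive, contains $0$, is stable under addition of $C$, and lies in the stated closed cone. These properties pass to the closure. Moreover, $u+\mathbb B\subseteq C$.

(ii) The functional $\ell(h,t)=r_kt-\nu_k(h)$ vanishes at $s_k$ and $s_k'$. The closed convex cone
$$Q=\{(h,t):\|h\|\le2t,\ \ell(h,t)\ge\delta_kt\}$$
contains $C$ and all generators of index less than $k$. The set $Z=\mathbb N_0s_k+\mathbb N_0s_k'+Q$ is closed, being a locally finite union of closed sets.

A point of $\Gamma+C$ of height less than $R_{k+1}$ involves no generator of index greater than $k$, so it lies in $Z$. Hence every point of $S$ of height less than $R_{k+1}$ lies in $Z$. Thus $z+\tau u\in\operatorname{int}Z$. Since $\ell\ge0$ on $Z$, we get $2r_k\tau=\ell(z+\tau u)>0$.

Write $z+\tau u=is_k+i's_k'+q$ with $q\in Q$. Then $\ell(q)\le4\tau$. So $q$ has height at most $4\tau/\delta_k$, and $\|q\|\le4\sqrt5\,\tau/\delta_k\le9\tau/\delta_k$. Consequently $\|q-\tau u\|\le11\tau/\delta_k$. □

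**Lemma 3.5.** *Let $m\ge3$, and let $\alpha_1,\alpha_2,\dots$ be a finite or infinite sequence of positive numbers with sum at most $1/2$. There is a chain in $\mathbb R^{m-1}$, indexed by consecutive integers and divided into consecutive finite blocks, such that the $l$th block has at least $(4\alpha_l)^{-(m-2)/2}$ members, all with $\delta_k=\alpha_l$.*

*Proof.* Put $\rho_1=1$ and $\rho_{l+1}=\rho_l+2\alpha_l$, so that all these numbers are at most $2$. Fix $l$, and write $\alpha=\alpha_l$ and $r=\rho_l+\alpha$.

Take a maximal set of unit vectors in $\mathbb R^{m-1}$ with mutual distances at least $2\sqrt\alpha$. The balls of radius $2\sqrt\alpha$ about them cover the unit sphere. Their projections onto a hyperplane through $0$ cover the unit ball of $\mathbb R^{m-2}$. Comparing volumes, we find that there are at least $(4\alpha)^{-(m-2)/2}$ vectors.

For each of these vectors $\nu$, choose a unit vector $w\perp\nu$. Put the member
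$$(r\nu,\ r\nu+\alpha w,\ \langle\nu,\cdot\rangle,\ \alpha)$$
into the $l$th block, in any order. Its two points have norm at most $\rho_{l+1}$, and conditions (i) and (ii) of Definition 3.3 hold.

It remains to check (iii). At the points of another member of the same block, $\langle\nu,\cdot\rangle\le r(1-2\alpha)+\alpha\le r-\alpha$. At the points of earlier blocks, $\langle\nu,\cdot\rangle\le\rho_l=r-\alpha$. □

## 4. Exceptional tolerances for Painlevé–Kuratowski convergence

We begin with the upper bound.

**Theorem 4.1.** *Let $(S,u)$ be an admissible pair in $\mathbb R^m$, where $m\ge2$, and let $0<\eta\le1$. Then, for every $M\ge\|u\|$,*
$$\lambda(\operatorname{Ex}_S(M,\eta))\le2\pi\,(256M)^{m/2}\ln\frac{4m}\eta .\tag{4.1}$$
*Moreover,*
$$\sum_{i\ge1}2^{-im/2}\,\lambda(\operatorname{Ex}_S(2^i,\eta))<\infty .\tag{4.2}$$

*Proof.* Let $D_k$ and $b_k$ be given by Proposition 3.2 for $T=S\cup S^\infty$. For $\varepsilon>0$, let $k$ be the integer with
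$$2M\varepsilon\le2^k<4M\varepsilon.\tag{4.3}$$
We show that $\varepsilon$ is not exceptional if $b_k\le1/(8M)$.

Let $(F,K)$ be a convex problem with $\operatorname{diam}F(K)\le M\varepsilon$. We may assume $\operatorname{diam}K>0$. Put $D=D_k$, and note that $S^\infty\subseteq D$. For $x,y\in K$, write $y\prec x$ if $F(x)\subseteq F(y)+D+\varepsilon u$. We have
$$\|a-b-\varepsilon u\|\le2^k\qquad\text{for all }a,b\in F(K).\tag{4.4}$$
Hence $F(y)\le_S^\varepsilon F(x)$ implies $y\prec x$.

*Step 1: if $y\prec x$ and $x'=(1-\eta)x+\eta y$, then $\mu_K(x')\le\mu_K(x)-\eta\varepsilon/2$.*

Let $a\in F(x)$. Choose $b\in F(y)$ with $z=a-b-\varepsilon u\in D$. By (4.3) and (4.4),
$$\operatorname{dist}(\eta z,T)\le\eta2^kb_k<\eta\varepsilon/2 .$$
Therefore
$$\eta(a-b)\in T+\frac{\eta\varepsilon}2(\mathbb B+u)+\frac{\eta\varepsilon}2u\subseteq T+\frac{\eta\varepsilon}2u .$$
By convexity, $a-\eta(a-b)\in F(x')+S^\infty$. Adding the two relations gives $F(x)\subseteq F(x')+T+\frac{\eta\varepsilon}2u$. Now apply Lemma 2.4(i).

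*Step 2: property* (PK$_\eta$).

By Lemma 2.4, $E(\varepsilon,K)\subseteq\operatorname{Li}W(\varepsilon_n,K_n)$. If $x\in W(\varepsilon,K)\setminus E(\varepsilon,K)$, then $\mu_K(x)=\varepsilon$, so $y\prec x$ for some $y\in K$. Step 1 gives $x'\in E(\varepsilon,K)$ with $\|x-x'\|\le\eta\operatorname{diam}K$.

*Step 3: property* (CN$_\eta$).

Let $U$ be the set of $x\in K$ for which no $y\in K$ satisfies $y\prec x$. Then $U\subseteq W(\varepsilon,K)$. Start at any point of $W(\varepsilon,K)$, and apply Step 1 as long as the current point is outside $U$. The points remain in $W(\varepsilon,K)$, and each step has length at most $\eta\operatorname{diam}K$. The process stops because $\mu_K$ is bounded below. In particular $U\ne\emptyset$, so $D\neq\mathbb R^m$. It now suffices to prove that $U$ is connected.

Let $\mathcal G$ be the convex hull of the functions $x\mapsto\min\ell(F(x))$, where $\ell$ ranges over the linear functionals with $\ell\ge0$ on $D$ and $\ell(u)=1$. Such functionals exist because $u\in\operatorname{int}D$ and $D\ne\mathbb R^m$. The members of $\mathcal G$ are continuous and convex on $K$.

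Each set $F(y)+D$ is closed. It is also convex, as one sees by taking $x=y$ in Definition 2.1(ii). By separation,
$$y\prec x\iff\inf_{g\in\mathcal G}\,(g(x)-g(y))\ge\varepsilon .$$
We use the minimax theorem [20]: for a continuous concave–convex function on a product of two convex sets, one of them compact, supremum and infimum may be interchanged. With the uniform norm on $\mathcal G$, it gives
$$\max_{y\in K}\inf_{g\in\mathcal G}\,(g(x)-g(y))=\inf_{g\in\mathcal G}\Big(g(x)-\min_Kg\Big).$$
Hence $U$ is the union of the nonempty convex sets
$$U_g=\Big\{x\in K:g(x)<\min_Kg+\varepsilon\Big\},\qquad g\in\mathcal G.$$
If $\max_K|g-g'|<\varepsilon/2$, then a minimizer of $g$ lies in $U_g\cap U_{g'}$. By subdividing a segment in $\mathcal G$, we can therefore link any two of these sets by finitely many others, with consecutive sets intersecting. Thus $U$ is connected.

*Step 4: counting.*

For each $k$, condition (4.3) defines an interval of tolerances of measure $\ln2$. So
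$$\lambda(\operatorname{Ex}_S(M,\eta))\le\ln2\cdot\#\{k:8Mb_k>1\}\le\ln2\cdot(8M)^{m/2}\sum_kb_k^{m/2}.$$
Proposition 3.2 now gives (4.1). Summing a geometric series for each $k$, we also get
$$\sum_{i\ge1}2^{-im/2}\,\#\{k:2^{-i}<8b_k\}\le2\sum_k(8b_k)^{m/2}<\infty .$$
This controls the terms of (4.2) with $2^i\ge\|u\|$. The finitely many other terms are finite, since $\operatorname{Ex}_S(M,\eta)$ increases with $M$. □

*Remark* 4.2. If $S$ is a convex cone, then $T=D_k=S$ and all $b_k$ vanish. No tolerance is then exceptional, for any $M$ and $\eta$. Letting $\eta\to0$ recovers (1.1) for $S^\infty$-convex objectives.

All our lower bounds rest on the next construction. For $x\in\mathbb R^2$, write $\sigma(x)=x_1+x_2$.

**Lemma 4.3.** *Let $S$ be the ordering set of a chain with parameter $J$. Let $k\in I$, $j\in\{1,\dots,J\}$ and $0<\varepsilon\le\delta_kjR_k/22$. Put $\theta=1/(4j)$ and*
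$$K=\{x\in\mathbb R^2_+:\sigma(x)\le1+\theta\},\qquad K_n=\{x\in K:\sigma(x)\ge\theta/n\}.$$
*There are a real analytic, strictly $S^\infty$-convex mapping $F\colon\mathbb R^2\to Y$ and numbers $\varepsilon_n\searrow\varepsilon$ such that*

(i) *$\operatorname{diam}F(K)\le3jR_k$;*

(ii) *$W(\varepsilon,K)\cap\{\sigma\le\theta\}=\{0\}$ and $W(\varepsilon,K)\ne\{0\}$;*

(iii) *$W(\varepsilon_n,K_n)\subseteq\{\sigma>\theta\}$ for every $n$.*

*Proof.* We drop the index $k$ from $s_k,s_k',R_k,\delta_k$. Let $v_1=(1,0)$ and $v_2=(0,1)$. Define a linear map $P\colon\mathbb R^2\to Y$ by
$$Pv_1=js,\qquad Pv_2=(j-1)s+s'.$$
Both vectors lie in $S$ and have height $jR$. They are distinct, so $P$ is injective. Choose $A>0$ with $\|x\|\le A\|Px\|$ for all $x$.

Put $c=e+e^{-2}-2>0.8$ and
$$g(x)=e^{x_1-2x_2}+e^{x_2-2x_1},\qquad f(x)=g(x)-2-c\,\sigma(x).$$
The function $f$ is strictly convex and vanishes at $0$, $v_1$ and $v_2$. Let $L>0$ be a Lipschitz constant of $f$ on $K$, so that $|f|\le2L$ on $K$. Choose $\gamma>0$ with
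$$2\gamma L\le\varepsilon\theta,\qquad44\gamma AL<\delta,\tag{4.5}$$
and define
$$F(x)=-Px+\big(\gamma f(x)-\varepsilon\sigma(x)\big)u,\qquad\varepsilon_n=\varepsilon+\frac{\gamma\theta}{8n}.$$
Since $u\in\operatorname{int}S^\infty$, the mapping $F$ is strictly $S^\infty$-convex. We shall use the inequality $2\varepsilon\theta\le\delta R/44$.

*Step 1: the diameter.* The linear map $x\mapsto Px+\varepsilon\sigma(x)u$ sends $K$ onto a triangle. Two of its sides have length at most $\frac54(\sqrt5+\frac1{11})jR<2.92jR$. The third has length $(1+\theta)\|s-s'\|\le\frac54R$. Moreover, $\|\gamma f(x)u\|\le2\varepsilon\theta\le R/44$ on $K$. This proves (i).

*Step 2: $0\in W(\varepsilon,K)$.* Suppose not. Then some $y\in K$ satisfies
$$F(0)-F(y)-\varepsilon u=Py+\tau u\in\operatorname{int}S,\qquad\text{where }\tau=\varepsilon(\sigma(y)-1)-\gamma f(y).$$
By (4.5), $\tau\le2\varepsilon\theta\le\delta R/44$. The height of $Py+\tau u$ is therefore at most $jR+R/4+R/22<2JR$. Lemma 3.4(ii) gives $\tau>0$ and $i,i'\in\mathbb N_0$ with
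$$\|Py-is-i's'\|\le11\tau/\delta\le R/4.\tag{4.6}$$

From $\tau>0$ and (4.5) we get $\sigma(y)>1-\theta$. Hence $|j\sigma(y)-j|\le1/4$. Comparing heights in (4.6) gives $|j\sigma(y)-i-i'|\le1/4$. Thus $i+i'=j$. The same comparison now gives
$$\varepsilon|\sigma(y)-1|\le\frac{11\varepsilon\tau}{\delta jR}\le\frac\tau2 .$$
By the definition of $\tau$, it follows that
$$\tau\le2\gamma|f(y)|\le4\gamma L.\tag{4.7}$$

Since $i+i'=j$, we have $is+i's'=Pv$ with $v=(1-i',i')$. By (4.5)–(4.7),
$$\|y-v\|\le11A\tau/\delta<1 .$$
As $y_1\ge0$, this forces $i'\in\{0,1\}$. So $v\in\{v_1,v_2\}$ and $f(v)=0$. Using (4.7) again, we obtain
$$\tau\le2\gamma L\|y-v\|\le22\gamma AL\tau/\delta<\tau,$$
a contradiction.

*Step 3: the points near $0$.* Let $x\in K$ with $\sigma(x)\le\theta$. Then $x$ lies in the triangle with vertices $0$, $v_1/4$, $v_2/4$. We have $g(0)=2$ and $g(v_1/4)=g(v_2/4)<1.9$. Convexity gives $g(x)\le2-0.4\,\sigma(x)$. The identity $g(x+v_1)+g(x+v_2)=(c+2)g(x)$ then yields
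$$\sum_{i=1}^2\big(f(x)-f(x+v_i)\big)=c\,(2-g(x))\ge\frac27\,\sigma(x).$$
On the other hand,
$$F(x)-F(x+v_i)=Pv_i+\big(\varepsilon+\gamma f(x)-\gamma f(x+v_i)\big)u,$$
and $Pv_i\in S$. Consequently
$$\max_{i=1,2}d(x,x+v_i)\ge\varepsilon+\gamma\sigma(x)/7.\tag{4.8}$$

Both points $x+v_i$ belong to $K$. Hence $x\notin W(\varepsilon,K)$ if $x\ne0$. For $x=0$, (4.8) shows that $0\notin E(\varepsilon,K)$. Since $E(\varepsilon,K)$ is a nonempty subset of $W(\varepsilon,K)$, assertion (ii) follows.

If moreover $x\in K_n$, then $x+v_i\in K_n$, and (4.8) gives $\mu_{K_n}(x)\ge\varepsilon+\gamma\theta/(7n)>\varepsilon_n$. This proves (iii). □

**Lemma 4.4.** *Let $S$ be the ordering set of a chain with parameter $J$. If $0<\eta<1/(10J)$, $k\in I$ and $M\delta_k\ge132$, then*
$$[\,3R_k/M,\ 3R_{k+1}/M\,]\subseteq\operatorname{Ex}^*_S(M,\eta).$$
*Each such interval has measure $\ln(2J)$, and different indices give intervals with disjoint interiors.*

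*Proof.* The intervals $[j,2j]$, $j=1,\dots,J$, cover $[1,2J]$. So for $\varepsilon$ in the stated interval there is $j\le J$ with
$$3jR_k\le M\varepsilon\le6jR_k .$$
Then $\varepsilon\le\delta_kjR_k/22$, and Lemma 4.3 provides a problem with $\operatorname{diam}F(K)\le M\varepsilon$. The distance from $0$ to $\{\sigma\ge\theta\}$ is $\theta/\sqrt2$, while $\operatorname{diam}K=\sqrt2(1+\theta)$. Their ratio is
$$\frac1{8j+2}\ge\frac1{10J}>\eta .$$
By Lemma 4.3(ii) and (iii), both (CN$_\eta$) and (PK$_\eta$) fail. The last assertion follows from $R_k=(2J)^k$. □

We can now prove the lower bound in (1.2).

**Theorem 4.5.** *Let $m\ge3$, $M\ge264$ and $0<\eta<1/10$. There is an admissible pair $(S,u)$ in $\mathbb R^m$, with $\|u\|=2$, $0\in\partial S$ and $S$ contained in a pointed closed convex cone, such that $\operatorname{Ex}^*_S(M,\eta)$ contains an interval of $\lambda$-measure at least*
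$$\frac15\Big(\frac M{528}\Big)^{m/2}\ln\frac1\eta .$$

*Proof.* Let $J=\lceil1/(20\eta)\rceil$. Since $\lceil t\rceil<2t$ for $t>1/2$, we have $\eta<1/(10J)$. Also
$$\ln(1/\eta)\le\ln10+\ln(2J)\le5\ln(2J).$$

Put $\alpha=132/M\le1/2$. Apply Lemma 3.5 to $\lfloor1/(2\alpha)\rfloor\ge1/(4\alpha)$ copies of $\alpha$. The resulting chain has at least $(4\alpha)^{-m/2}=(M/528)^{m/2}$ members, and $M\delta_k=132$ for each of them. Let $S$ be its ordering set with parameter $J$. The indices are consecutive, so the intervals of Lemma 4.4 form one interval of the required measure. The other assertions follow from Lemma 3.4(i). □

*Remark* 4.6. For $m=2$ the same bound holds with $\operatorname{Ex}_S$ in place of $\operatorname{Ex}_S^*$. Keep $J$ and $\alpha$ as above. In $Y_0=\mathbb R$, take $a_k=a_k'=1+k\alpha$, $\nu_k(h)=h$ and $\delta_k=\alpha$ for $1\le k\le\lfloor1/\alpha\rfloor$. Lemma 3.4 remains valid, since its proof does not use $a_k\ne a_k'$.

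With $j,\varepsilon,\theta$ as in Lemma 4.3, put
$$K=[0,1+\theta]\times\{0\},\qquad F(x)=-x_1(js_k+\varepsilon u)-x_2u .$$
Then $\operatorname{diam}F(K)\le3jR_k$. The argument leading to (4.7), with $\gamma=0$, shows that $0\in W(\varepsilon,K)$. Now take
$$K_n=\{(t,t/n):0\le t\le1+\theta\},\qquad\varepsilon_n=\varepsilon+\frac1{2n}.$$
Since $F(x)-F(x+(1,1/n))=js_k+(\varepsilon+1/n)u$, we have $W(\varepsilon_n,K_n)\subseteq\{x_1>\theta\}$. As $\theta/(1+\theta)\geq 1/(5J)>\eta$, property (PK$_\eta$) fails on each interval of Lemma 4.4. There are $\lfloor1/\alpha\rfloor\ge M/528$ such intervals.

The ordering set in Theorem 4.5 depends on $M$. The next theorem describes exactly which lower bounds a single ordering set can achieve.

**Theorem 4.7.** *Let $m\ge3$ and $0<\eta<1/10$, and let $\Phi\colon[1,\infty)\to[0,\infty)$ be nondecreasing. The following are equivalent.*

(i) *$\sum_{i\ge1}2^{-im/2}\Phi(2^i)<\infty$.*

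(ii) *Some admissible pair in $\mathbb R^m$ satisfies $\lambda(\operatorname{Ex}_S^*(M,\eta))\ge\Phi(M)$ for all large $M$.*

(iii) *Some admissible pair in $\mathbb R^m$ satisfies $\lambda(\operatorname{Ex}_S(M,\eta))\ge\Phi(M)$ for all large $M$.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by (4.2). Assume (i), and put
$$\xi_i=132\cdot2^{-i},\qquad n_i=1+\big\lfloor2\Phi(2^{i+1})(4\xi_i)^{(m-2)/2}\big\rfloor .$$
By (i), the series $\sum_in_i\xi_i$ converges. Choose $i_0$ with $\sum_{i\ge i_0}n_i\xi_i\le1/2$. Apply Lemma 3.5 to the sequence in which each $\xi_i$, $i\ge i_0$, is repeated $n_i$ times. Let $S$ be the ordering set of this chain with parameter $J=\lceil1/(20\eta)\rceil$.

Suppose $i\ge i_0$ and $2^i\le M<2^{i+1}$. At least $2\Phi(2^{i+1})\ge2\Phi(M)$ indices $k$ satisfy $\delta_k=\xi_i$, and hence $M\delta_k\ge132$. By Lemma 4.4, each contributes measure $\ln(2J)>1/2$. This proves (ii). □

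For instance, one ordering set achieves the lower bound $M^{m/2}/\ln^2(9M)$ for all large $M$, whereas none achieves $M^{m/2}/\ln(9M)$.

We next show that finite dimension of the image space is necessary.

**Theorem 4.8.** *Let $Y$ be an infinite-dimensional Banach space. There are an admissible pair $(S,u)$ in $Y$ and a number $M\ge\|u\|$ such that*
$$\operatorname{Ex}_S^*(M,\eta)=(0,\infty)\qquad\text{for all }0<\eta<1/10 .$$
*If $Y$ is a Hilbert space, one can take $\|u\|=2$ and $M=264$.*

*Proof.* Write $Y=Y_0\times\mathbb R$ with a closed hyperplane $Y_0$. First use the equivalent product norm of Section 3. In a Hilbert space an orthogonal decomposition makes this the original norm.

By a theorem of Day [3], every infinite-dimensional Banach space contains an infinite biorthogonal system whose vectors and functionals all have norm one. Take such a system $(w_i,w_i^*)_{i\in\mathbb Z}$ in $Y_0$. Then
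$$a_k=\tfrac32w_{2k},\qquad a_k'=\tfrac32w_{2k}+\tfrac12w_{2k+1},\qquad\nu_k=w_{2k}^*,\qquad\delta_k=\tfrac12\qquad(k\in\mathbb Z)$$
is a chain. With $J=1$ and $M=264$, the intervals of Lemma 4.4 cover $(0,\infty)$.

To return to the original norm, choose $\kappa\ge1$ such that each of the two norms is at most $\kappa$ times the other. Replace $u$ by $\kappa u$, each tolerance $\varepsilon$ by $\varepsilon/\kappa$, and $M$ by $264\kappa^2$. The solution sets are unchanged, and both (2.1) and the diameter condition hold in the original norm. □

Finally, we show that Theorem 4.1 needs both the positive error $\eta$ and the convexity of the objective.

**Example 4.9.** In $\mathbb R^3$, let $u=(0,0,2)$ and
$$S=\Big\{y:\sqrt{y_1^2+y_2^2}\le y_3\Big\}+\mathbb N_0\big(\tfrac32,0,1\big)+\mathbb N_0\big(\tfrac32,\tfrac12,1\big).$$
For every $J$, this is the ordering set of a chain with $I=\{0\}$, $\nu_0(h)=h_1$ and $\delta_0=1/2$.

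(i) Given any $\varepsilon>0$, apply Lemma 4.3 with $j=J=\lceil44\varepsilon\rceil$. Then (1.1) fails and $W(\varepsilon,K)$ is disconnected. All hypotheses of [18, Theorem 4.9] hold except that $S$ is not a convex cone. In particular, the level sets are closed because $F$ is continuous and $S$ is closed.

If $\varepsilon\ge1/88$, then $\operatorname{diam}F(K)\le3j\le264\varepsilon$. So even with $M=264$ fixed, exact convergence fails on a set of tolerances of infinite measure.

(ii) Keep these data, with $\varepsilon\ge1/88$, and consider the projective map
$$\Pi(x)=\frac{x}{1+\theta^{-2}(1+\theta-\sigma(x))}.$$
It is a homeomorphism of $K$ that fixes $0$ and maps open segments onto open segments. Hence $G=F\circ\Pi$ is continuous and strictly natural quasi $S^\infty$-convex on $K$, and $\operatorname{diam}G(K)\le264\varepsilon$. The sets $\Pi^{-1}(K_n)$ are compact and convex, and they converge to $K$. The solution sets for $G$ are the preimages under $\Pi$ of those for $F$.

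If $\sigma(x)\le1$, then $\sigma(\Pi(x))<\theta$. By Lemma 4.3, the point $0$ is a weak minimal approximate solution for $G$, while all other such solutions, perturbed or not, lie in $\{\sigma>1\}$. Their distance from $0$ is at least $1/\sqrt2\ge\frac25\operatorname{diam}K$. Thus, for strictly natural quasi $S^\infty$-convex objectives with $M=264$, both (PK$_\eta$) and (CN$_\eta$) can fail at every $\varepsilon\ge1/88$, for every $\eta<2/5$.

## 5. Conclusions

For additive ordering sets, lower convergence of weak minimal approximate solution sets can fail at every tolerance. For $S^\infty$-convex problems with $m$ criteria and range of diameter at most $M\varepsilon$, however, failures of relative size greater than $\eta$ occur at only boundedly many orders of magnitude of $\varepsilon$. The same is true of failures of connectedness.

For $m\ge3$, $M\ge264$, $\eta<1/10$ and admissible pairs with $\|u\|\le M$, the worst-case logarithmic measure of these tolerances lies between $(c_1M)^{m/2}\ln(1/\eta)$ and $(c_2M)^{m/2}\ln(1/\eta)$, where $c_1,c_2>0$ are absolute constants. We have not determined the best constants. For $m=2$ our lower bound uses linear objectives and concerns convergence only, and we leave open whether strictly convex set-valued objectives attain it.
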